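# A Counting Proof for Hierarchical Concept Learning

Claude

*Autonomous unpublished manuscript*

Rivest and Sloan proved that every boolean circuit can be learned reliably and probably usefully when a teacher presents it one gate per lesson. We give a short proof of their theorem. Rather than follow the learner from lesson to lesson, we count its possible outputs. With $s$ gates and $K$ candidates per gate there are at most $2^{sK}$ of them. An output that says "I don't know" with probability at least $\varepsilon$ is produced with probability at most $e^{-\varepsilon m}$, where $m$ is the length of a lesson. One union bound finishes the proof. The argument relies on no earlier result, and it saves a logarithmic factor in the number of examples. We also extend it to circuits of unknown size and to Rivest and Sloan's algorithms exactly as they specified them.

## 1. INTRODUCTION

Under standard cryptographic assumptions, polynomial-size circuits cannot be learned in Valiant's model [11]. Rivest and Sloan [8, 9] showed that a teacher can overcome this obstacle by labeling random examples first with the value of one gate, then with the value of the next, and so on. Their learner outputs a program that is never wrong and, with high probability, seldom declines to answer. This is their main result [9, Theorem 2].

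In this paper we prove that result with a single union bound. The whole argument is the proof of Theorem 1 in Section 3.2. The later sections treat variants and are not needed for it.

### 1.1. *Earlier Work*

Several of the ideas used here belong to others.

- The learner keeps a version space, in the sense of Mitchell [7], for each gate. It evaluates gates by unanimous vote and ignores examples on which an earlier vote is split. This design, and the reason it is reliable, are due to Rivest and Sloan [9]. We change only the rule for ending a lesson.

- Bounding the probability of each bad output and multiplying by the number of outputs is the "Occam's razor" method of Blumer *et al.* [2].

- El-Yaniv and Wiener [3] applied that method to a single version space. For a class of $K$ concepts, they showed that $(K\ln 2+\ln(1/\delta))/\varepsilon$ examples suffice to make a split vote have probability at most $\varepsilon$, with confidence $1-\delta$. This is the one-lesson case of our theorem, and it is the closest earlier argument we know. Sharper bounds for a single version space appear in [4, 5, 12].

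In other directions, Kivinen [6] showed that without a teacher even monomials cannot be learned reliably from polynomially many examples, and Trimbach and Littman [10] studied a teacher who filters examples instead of relabeling them.

Our contribution is the observation that the entire hierarchy can be counted at once, even though each level is trained on different examples and depends on the levels before it.

### 1.2. *Review of the Model*

The target is an unknown straight-line program with input $x\in\{0,1\}^n$ and lines

$$y_i(x)=g_i\bigl(x,y_1(x),\dots,y_{i-1}(x)\bigr),\qquad 1\le i\le s.$$

Its output is $y_s(x)$. Each $g_i$ belongs to a known set $G_i$ of at most $K$ candidate formulas. For circuits, $G_i$ consists of the two constants together with the conjunctions and disjunctions of two variables, possibly negated, from $x_1,\dots,x_n,y_1,\dots,y_{i-1}$. One may then take $K=8\binom{n+s-1}{2}+2$. Any other explicit polynomial-size lists of formulas would serve equally well.

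The teacher gives lessons $1,\dots,s$ in order and never returns to an earlier one. During lesson $i$, each request by the learner yields an example $(x,y_i(x))$. All instances $x$ are drawn independently from one arbitrary, unknown distribution $\mathbf P$. The learner decides when a lesson ends. It is given $n$ and $0<\varepsilon,\delta\le 1$, and until Section 3.3 it is also given $s$.

DEFINITION. An algorithm *reliably and probably usefully learns gate by gate* if, for every target and every $\mathbf P$, it runs in time polynomial in $n,s,1/\varepsilon,1/\delta$ and outputs a polynomial-time program $Q$ with two properties.

1. *Reliability.* Whatever examples were drawn, and for every $x$, the answer $Q(x)$ is either $y_s(x)$ or "I don't know."
2. *Usefulness.* With probability at least $1-\delta$, the instances on which $Q$ says "I don't know" have weight less than $\varepsilon$ under $\mathbf P$.

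## 2. HOW TO COUNT: SKETCH

### 2.1. *Notation*

A *table* is a sequence $F=(F_1,\dots,F_s)$ of nonempty sets $F_i\subseteq G_i$. Each table defines the program $Q_F$ of Fig. 1.

```
Program Q_F

Input: an instance x.
For i = 1, ..., s:
    Evaluate each formula of F_i at (x, v_1, ..., v_{i-1}).
    If the results are all equal, call their value v_i.
    Otherwise stall: answer "I don't know" and stop.
Answer v_s.
```

FIG. 1. The program defined by a table.

An instance *reaches* line $i$ if it does not stall at an earlier line. This can be tested from $F_1,\dots,F_{i-1}$ alone. We write $D_i(F)$ for the set of instances that stall at line $i$; it depends only on $F_1,\dots,F_i$. The sets $D_1(F),\dots,D_s(F)$ partition the instances on which $Q_F$ says "I don't know."

### 2.2. *The Lesson-by-Lesson Way to Argue*

The proof in [9] allots error $\varepsilon/sK$ to each candidate and failure probability $\delta/2s$ to each lesson. It conditions on the success of the earlier lessons and uses Hoeffding's inequality to show that enough examples reach the current line. It then applies the theorem of [2] under the conditional distribution of those examples, transfers the conclusion back to $\mathbf P$, and combines the estimates over candidates and lessons.

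One could shorten this by applying the bound of [3] to each lesson in turn. That route still requires proving the one-lesson bound, conditioning on the earlier lessons, dividing $\varepsilon$ and $\delta$ among the lessons, and taking a second union bound. Our argument handles all $s$ lessons with the steps needed for the one-lesson bound alone.

### 2.3. *High Level View of the Proof*

Occam's razor does not apply directly, because the final program may say "I don't know" on some of its own training instances. A weaker fact is true, however: *an instance from lesson $i$ never stalls at line $i$.* A given table can therefore be produced only if, for each $i$, lesson $i$ misses the $i$th piece of that table's "I don't know" region.

The probabilities of these misses multiply, so the weights of the pieces add in the exponent. Only their total matters, and no lesson needs an error bound of its own. Moreover, once the table is fixed the pieces are not random, so there is nothing to condition on.

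## 3. DETAILED SPECIFICATION AND PROOF

### 3.1. *The Learner*

The learner, shown in Fig. 2, takes $m$ examples per lesson and deletes the candidates they refute, where

$$m=\left\lceil\frac{sK\ln 2+\ln(1/\delta)}{\varepsilon}\right\rceil. \tag{1}$$

```
Algorithm Eliminate

For i = 1, ..., s:
    F_i <- G_i.
    Repeat m times:
        Request an example (x, l) of lesson i.
        Run the first i-1 lines of Fig. 1 on x.
        If x reaches line i, delete from F_i every f
            with f(x, v_1, ..., v_{i-1}) different from l.
Output Q_F.
```

FIG. 2. Algorithm Eliminate.

### 3.2. *The Main Theorem*

THEOREM 1. *Algorithm Eliminate reliably and probably usefully learns gate by gate. In particular, it learns every concept of polynomial circuit size in time polynomial in $n$, $1/\varepsilon$, and $\log(1/\delta)$.*

*Proof.* The learner draws $sm$ examples and evaluates at most $sK$ formulas on each. Its output evaluates at most $sK$ formulas per instance. This gives the time bounds.

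*Reliability.* Suppose that $g_j\in F_j$ for all $j<i$. Then every $x$ that reaches line $i$ has $v_j=y_j(x)$ for all $j<i$, so lesson $i$ never deletes $g_i$. By induction, $g_i\in F_i$ for every $i$. Hence $F$ is a table, and $Q_F$ answers $y_s(x)$ unless it stalls.

*Usefulness.* Before any examples are drawn, fix a table $T$ that is *bad*, meaning that $\sum_i\mathbf P(D_i(T))\ge\varepsilon$. If the learner ends with $F=T$, then no instance drawn in lesson $i$ lies in $D_i(T)$. Indeed, if such an instance reaches line $i$, then all the surviving formulas there agree with its label. The sets $D_i(T)$ are fixed and the $sm$ instances are independent, so

$$\Pr[F=T]\;\le\;\prod_{i=1}^{s}\bigl(1-\mathbf P(D_i(T))\bigr)^m\;\le\;e^{-m\sum_i\mathbf P(D_i(T))}\;\le\;e^{-\varepsilon m}. \tag{2}$$

There are at most $2^{sK}$ tables. Thus $F$ is bad with probability at most $2^{sK}e^{-\varepsilon m}\le\delta$. ∎

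*Remark.* A lesson in [9] uses at least $(sK/\varepsilon)\ln(2sK/\delta)$ examples. Equation (1) removes the factor $\ln(sK)$, and it adds $\ln(1/\delta)$ to $sK$ instead of multiplying the two.

As in [9], an ordinary circuit can be extracted from the table.

COROLLARY 1. *Choose any one formula from each $F_i$. With probability at least $1-\delta$, the resulting circuit differs from the target on a set of weight less than $\varepsilon$.*

*Proof.* On every instance where $Q_F$ does not stall, the circuit computes the same values $v_1,\dots,v_s$. ∎

### 3.3. *When the Circuit Size Is Unknown*

Rivest and Sloan also allow the learner to discover $s$ only when the lessons run out [9, Theorem 3]. Equation (1) is then unavailable, so here we do divide $\varepsilon$ and $\delta$. We use their weights, a device they trace to Angluin [1]:

$$\varepsilon_i=\frac{6\varepsilon}{\pi^2i^2},\qquad \delta_i=\frac{6\delta}{\pi^2i^2}.$$

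Over all $i\ge1$ these sum to $\varepsilon$ and $\delta$. Put $K_i=|G_i|$.

THEOREM 2. *If lesson $i$ has length $m_i=\lceil (K_i\ln2+\ln(1/\delta_i))/\varepsilon_i\rceil$, then Algorithm Eliminate reliably and probably usefully learns gate by gate without being given $s$.*

*Proof.* Reliability and polynomial time follow as before. Fix the examples of the lessons before lesson $i$. Each of the at most $2^{K_i}$ possible values of $F_i$ now determines a fixed set $D_i$, and that value can occur only if all $m_i$ instances miss this set. Hence

$$\Pr\bigl[\mathbf P(D_i(F))\ge\varepsilon_i\bigr]\le 2^{K_i}e^{-\varepsilon_im_i}\le\delta_i.$$

With probability at least $1-\delta$ none of these events occurs, and then $\sum_i\mathbf P(D_i(F))<\varepsilon$. ∎

## 4. THE ORIGINAL ALGORITHMS

Theorems 2 and 3 of [9] are stated for two particular algorithms, Reliable Learner and Reliable Learner 2. We now check that the same count covers these algorithms too.

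They differ from ours only in when a lesson ends. Lesson $i$ continues until a quota of $M$ examples have reached line $i$. If $2M$ draws do not fill the quota, the learner *fails* and outputs a program that always says "I don't know." The quotas of the two algorithms are, respectively,

$$M=\left\lceil\frac{sK}{\varepsilon}\ln\frac{2sK}{\delta}\right\rceil\ge m
\qquad\text{and}\qquad
M_i=\left\lceil\frac{K_i}{\varepsilon_i}\ln\frac{2K_i}{\delta_i}\right\rceil\ge m_i .$$

Both algorithms first replace $\varepsilon$ by $\min(\varepsilon,1/5)$ [9, footnote 4], so we assume $\varepsilon\le1/5$. A fixed set of weight at most $\varepsilon$ then receives $M$ or more of $2M$ independent instances with probability at most

$$\binom{2M}{M}\varepsilon^M\le(4\varepsilon)^M\le(1-\varepsilon)^M\le e^{-\varepsilon M}. \tag{3}$$

This matches (2), so a failure can be counted like any other bad output.

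THEOREM 3. *Reliable Learner and Reliable Learner 2 reliably and probably usefully learn gate by gate.*

*Proof.* Reliability and polynomial time follow as before. Regard all the instances a lesson might request as drawn in advance.

An outcome of Reliable Learner is the sequence $T=(T_1,\dots,T_t)$ of nonempty sets from its completed lessons, where $t<s$ means that lesson $t+1$ failed. Padding with empty sets shows that there are at most $2^{sK}$ outcomes. Fix an outcome that is not useful, and let $p=\sum_{i\le t}\mathbf P(D_i(T))$.

- Suppose $p\ge\varepsilon$. Every completed lesson uses at least its first $M$ instances. Applying (2) to these instances shows that $T$ has probability at most $e^{-\varepsilon M}$.
- Suppose $p<\varepsilon$. Then $t<s$, and $T$ can occur only if more than $M$ of the $2M$ instances of lesson $t+1$ lie in $\bigcup_{i\le t}D_i(T)$. By (3), $T$ again has probability at most $e^{-\varepsilon M}$.

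The total is at most $2^{sK}e^{-\varepsilon M}\le\delta$.

For Reliable Learner 2, call lesson $i$ bad if it fails or ends with $\mathbf P(D_i(F))\ge\varepsilon_i$. Fix any history in which no earlier lesson is bad. The instances that do not reach line $i$ then have weight less than $\varepsilon$. By (3), failure has probability at most $e^{-\varepsilon M_i}\le e^{-\varepsilon_iM_i}$. Count failure as the value $F_i=\varnothing$ in the proof of Theorem 2. It follows that lesson $i$ is the first bad lesson with probability at most $2^{K_i}e^{-\varepsilon_iM_i}\le\delta_i$. So with probability at least $1-\delta$ no lesson is bad, and the output is then useful. ∎

## 5. SUMMARY AND CONCLUSIONS

The main theorem of Rivest and Sloan follows from three facts: the true gate is never deleted, an instance from lesson $i$ never stalls at line $i$, and there are at most $2^{sK}$ tables. The proof of Theorem 1 uses no conditional probability, no concentration inequality, and no division of $\varepsilon$ or $\delta$ among gates or candidates. We have not treated the separate results of [9] on noisy examples, where the true gate is retained only with high probability.
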